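\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,bbm,braket,mathtools}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ntr}{\mathrm{tr}}
\newcommand*{\eye}{{\mathbbm{1}}}
\newcommand*{\bbE}{{\mathbb{E}}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\renyi}{R\'{e}nyi }
\newcommand{\ucut}{\Upsilon_{\mathrm{cut}}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\enq}{\end{equation}}

\begin{document}

\title{A strong converse for quantum state exchange\\
and the uncommon information of generic states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In quantum state exchange, two parties swap their shares of many copies of a
state $\rho^{AB}$ by LOCC while preserving its purification. The entanglement
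cost is the uncommon information $\Upsilon$ of Oppenheim and Winter. State
merging shows that $\Upsilon \leq S(AB)$, and no general formula is known. We
determine $\Upsilon$ up to an additive constant for almost all states of two
systems of the same large dimension: for every spectrum, and with high
probability over Haar-random eigenvectors, $S(AB) - 7 \leq \Upsilon \leq S(AB)$.
Below this range the fidelity decays exponentially, however many rounds are used.
For the same states we find the classical communication cost within seven bits,
and the strong converse exponent up to a shift of seven in the rate. In contrast,
the Oppenheim--Winter bound, which compares the entanglement across a cut before
and after the protocol, tends to zero when the spectrum is fixed and the dimension
grows. We also prove, for all finite-dimensional states, that $\Upsilon = 0$
exactly when each party can simulate the other's correlations with the reference.
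\end{abstract}

\section{Introduction}

A coding theorem identifies the least rate at which a resource must be spent to
perform a task. It has an achievability part, which gives a protocol, and a
converse part, which rules out lower rates. The converse is called strong if the
fidelity at every lower rate tends to zero. Since the work of Arimoto
\cite{arimoto} and of Polyanskiy and Verd\'{u} \cite{pv}, \renyi quantities have
been the usual way to show that this decay is exponential.

Sharma \cite{sharma} carried this approach over to protocols that use local
operations and classical communication (LOCC). His main example was state merging
\cite{how}, in which Alice transfers her share of a pure state $\Psi^{ABR}$ to Bob
and the reference $R$ does nothing. He placed $R$ on Alice's side of a cut and
used the fact that LOCC cannot increase the \renyi relative entropy of
entanglement across that cut. The method was extended to state redistribution in
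Ref.~\cite{lwd}. Exact strong converse exponents for merging have since been
found \cite{bcrt,lili}.

In these tasks, one-way communication attains the optimal rate. The simplest
two-way counterpart of merging is state exchange, in which Bob must also hand his
share to Alice. Oppenheim and Winter \cite{ow} introduced it in 2005 and called
its entanglement cost the uncommon information $\Upsilon$. They showed that
$\Upsilon \leq S(AB)$, because Alice can merge her share and Bob can then send his.
The cost can be much smaller. It is zero if $\rho^{AB}$ is supported on the
symmetric subspace, so the difference $S(AB) - \Upsilon$ measures what the parties
have in common. For a lower bound, Oppenheim and Winter divided $R$ between the
two sides and compared the entanglement across the resulting cut before and after
the exchange. Later work has treated side information \cite{ltyal}, the one-shot
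setting \cite{lyal}, and improved bounds based on common subspaces and on a
cooperating referee \cite{lbyl}. A formula for $\Upsilon$ has remained out of
reach. To our knowledge, its size for a typical state was also unknown.

We show that a typical pair of systems of equal, large dimension has at most seven
ebits in common. This holds for every spectrum of $\rho^{AB}$, and hence also when
the mutual information $I(A:B)$ is very large. For such states, no interactive
protocol improves on merging and sending back by more than a constant. We also
show that cuts cannot detect this. For a fixed spectrum and growing dimension, the
cut bound tends to zero, uniformly over all ways of dividing $R$.

Our converse therefore does not follow an entanglement measure through the
protocol. We write the fidelity as a seminorm of an operator, bound that seminorm
in two ways, and interpolate. For state exchange, the second bound is the operator
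norm of a partial transpose, and this norm is small for random states.

Several ingredients have precedents. We use Hirschman's form of the three-lines
theorem \cite{hirschman} in the manner of Ref.~\cite{jrsww}. Complex interpolation
has also been applied to strong converse exponents in Ref.~\cite{lqz}. Our bound
for LOCC is a version of the familiar estimate of an overlap by the largest Schmidt
coefficient. Our bound for classical communication, and Lemma~\ref{lem:minimax},
rest on the relation between one-way protocols and the Haagerup norm found by
Cooney, Junge, Palazuelos and P\'{e}rez-Garc\'{\i}a \cite{cjpp}. Partial
transposes of random states and of random projectors were studied by Aubrun
\cite{aubrun} and Montanaro \cite{montanaro}.

All systems are finite-dimensional and logarithms are to the base $2$. The
fidelity is $F(\rho,\sigma) = \|\sqrt{\rho}\sqrt{\sigma}\|_1$. We write
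$\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and
Hilbert--Schmidt norms. The maximally entangled state of Schmidt rank $K$ is
$\Phi_K$. The \renyi entropy is
$S_\alpha(\rho) = (1-\alpha)^{-1}\log\tr\rho^\alpha$, and $S$ is the von Neumann
entropy. We use the same symbols for probability vectors, and $S(\cdot\|\cdot)$
for the relative entropy. Complex powers of a state are taken on its support. The
partial transpose is defined by $(X^\Gamma)_{il,kj} = X_{ij,kl}$.

\section{Nature of the bounds obtained}

Let a protocol exchange $n$ copies of a state on
$\mathbb{C}^d\otimes\mathbb{C}^d$ with fidelity $F$. Let $r$ be either its net
number of ebits per copy or the number of bits per copy sent by Alice. Our basic
bound is
\beq
\label{eq:form}
\log F \leq n\,\frac{\alpha-1}{\alpha}
\left[ r - S_\alpha(AB) + \delta_\alpha(\rho) \right],
\qquad \alpha \in (1,2].
\enq
It has the form of the bounds in Refs.~\cite{arimoto,sharma}, and it holds for
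every $n$ and every state. The correction $\delta_\alpha(\rho)$ is an explicit
function of one copy of the state and is continuous at $\alpha = 1$. If
$r < S(AB) - \delta_1(\rho)$, the bracket is negative for $\alpha$ near $1$, and
the fidelity decays exponentially in $n$.

We prove \eqref{eq:form} in Sections~\ref{sec:fid} and \ref{sec:sc}. The main
result, Theorem~\ref{thm:main} in Section~\ref{sec:generic}, follows from the
estimate $\delta_\alpha(\rho) \leq 7$ for random eigenvectors. There the limit of
many copies is always taken for a fixed state. Section~\ref{sec:cut} treats the
cut bound, and Section~\ref{sec:zero} identifies the states with $\Upsilon = 0$.

\section{The fidelity of a two-party protocol}
\label{sec:fid}

It is convenient to consider any conversion of $n$ copies of a pure state
$\Psi^{ABR}$ into $n$ copies of a pure state $\Omega^{A'B'R}$. Alice holds $A$ and
then $A'$, Bob holds $B$ and then $B'$, and nobody acts on $R$. We use two kinds
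of protocols. Neither has a limit on the number of rounds.

\begin{definition}[Protocols]
An {\bf LOCC protocol} acts on $\Psi^{\otimes n}\otimes\Phi_K$. Its fidelity $F$
is that of its output with $\Omega^{\otimes n}\otimes\Phi_L$, and its rate is
$r = (\log K - \log L)/n$. The integers $K$ and $L$ are unrestricted.

In a {\bf forward-limited protocol}, the parties share an arbitrary entangled
state, and Bob may send arbitrary quantum messages. Alice sends only classical
messages, and the list of all her messages takes values in a set $X$. The fidelity
$F$ is that of the output with $\Omega^{\otimes n}$, and the rate is
$r = (\log|X|)/n$.
\end{definition}

Contract the Kraus operators of a protocol with the initial entangled state and,
for LOCC, with $\bra{\Phi_L}$. This gives operators
$E_m : A^nB^n \to A'^nB'^n$ with $\sum_m E_m^\dagger E_m \leq \eye$. For
$v : A'^nB'^n \to A^nB^n$, define the seminorm
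\beq
N(v) = \Big( \sum_m |\tr (vE_m)|^2 \Big)^{1/2}.
\enq
Then
\beq
F = N(u^{\otimes n}), \qquad u = \tr_R \ket{\Psi}\bra{\Omega}.
\enq

\begin{lemma}
\label{lem:ends}
Let $\sigma$, $\sigma'$ and $\tau$ be states on $A^n$, $A'^n$ and $B^n$. Below, $a$
ranges over all operators $A^n \to A'^n$ and $b$ over all operators
$B^n \to B'^n$.
\begin{enumerate}
\item[(i)] For every protocol, $N(v) \leq \|v\|_1$.
\item[(ii)] If $|\tr\, v(a\otimes b)| \leq C \|a\sigma^{1/2}\|_2\|b\tau^{1/2}\|_2$,
then $N(v) \leq C\sqrt{K/L}$ for every LOCC protocol.
\item[(iii)] If $|\tr\, v(a\otimes b)| \leq C \|\sigma'^{1/2}a\|_2\|b\tau^{1/2}\|_2$,
then $N(v) \leq C\sqrt{|X|}$ for every forward-limited protocol.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For unit vectors $x$ and $y$ we have
$\sum_m |\bra{y}E_m\ket{x}|^2 \leq 1$. Apply the triangle inequality to a singular
value decomposition of $v$.

(ii) An LOCC operation has product Kraus operators $a_m\otimes b_m$. Let
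$a_{m,lk} = \bra{l}a_m\ket{k}$, where $k$ and $l$ label the Schmidt bases of
$\Phi_K$ and $\Phi_L$, and define $b_{m,lk}$ likewise. Then
\[
E_m = (KL)^{-1/2}\sum_{k,l} a_{m,lk}\otimes b_{m,lk}.
\]
The hypothesis and the Cauchy--Schwarz inequality give
\beq
|\tr (vE_m)|^2 \leq \frac{C^2}{KL}\,
\tr\big[a_m^\dagger a_m(\sigma\otimes\eye_K)\big]\,
\tr\big[b_m^\dagger b_m(\tau\otimes\eye_K)\big].
\enq
Since $\sum_m a_m^\dagger a_m\otimes b_m^\dagger b_m = \eye$, the products of
traces sum to $K^2$.

(iii) We may assume that the shared state $\omega$ is pure and that the parties
keep everything they would discard. Fix the list $x \in X$ of Alice's messages.
Bob's operations then do not depend on Alice's, so they can all be performed
first. They form an isometry $V_x$ whose outputs include his messages. Alice's
operations form a contraction $V'_x$.

The contribution of $x$ to $N(v)^2$ is the maximum of
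$|\tr (v\bra{\kappa}V'_xV_x\ket{\omega})|^2$ over unit vectors $\kappa$ of the
discarded systems. Let $\{\ket{i}\}$ be a basis for Alice's part of $\omega$,
Bob's messages and Bob's discarded systems together. Then
\[
\bra{\kappa}V'_xV_x\ket{\omega} = \sum_i a_i\otimes b_i, \qquad
a_i = \bra{\kappa}V'_x\ket{i}, \qquad b_i = \bra{i}V_x\ket{\omega},
\]
where $\sum_i a_ia_i^\dagger \leq \eye$ and $\sum_i b_i^\dagger b_i \leq \eye$. By
the hypothesis and Cauchy--Schwarz, each $x$ contributes at most $C^2$.
\end{proof}

The hypotheses of (ii) and (iii) bound a bilinear form on two Hilbert spaces. Such
bounds multiply under tensor products. Thus, if an operator on one copy satisfies
either hypothesis with constant $C$, its $n$th tensor power satisfies it with
$C^n$.

For $0 < s < 1$, define the probability density
\beq
\beta_s(t) = \frac{\sin \pi s}{2s(\cosh \pi t + \cos \pi s)}, \qquad t \in \mathbb{R}.
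\enq
We let $\beta_0(t) = \pi/[2(\cosh\pi t+1)]$, and we let $\beta_1$ be the point mass
at $t=0$.

\begin{lemma}
\label{lem:interp}
Let $s \in (0,1]$. Let $v(z) : A'B' \to AB$ be an entire function that is bounded
on the strip $0 \leq \mathrm{Re}\,z \leq 1$, with $v(s) = u$ and
$\|v(it)\|_1 \leq Z$ for all real $t$. Suppose that $v(1+it)$ satisfies the
one-copy hypothesis of Lemma~\ref{lem:ends}(ii) with a continuous constant
$C(t)$. Then every LOCC protocol of rate $r$ obeys
\beq
\frac1n \log F \leq (1-s)\log Z + \frac{s}{2}\,r + s\int \beta_s(t)\log C(t)\,dt.
\enq
With the hypothesis of Lemma~\ref{lem:ends}(iii), the same holds for
forward-limited protocols.
\end{lemma}

\begin{proof}
For $s=1$ this is Lemma~\ref{lem:ends}. For $s<1$, Hirschman's theorem
\cite{hirschman} states that a bounded analytic function $g$ on the strip,
continuous up to the boundary, satisfies
\[
\log|g(s)| \leq (1-s)\sup_t\log|g(it)| + s\int\beta_s(t)\log|g(1+it)|\,dt.
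\]
Apply it to $g(z) = \sum_m c_m\tr(v(z)^{\otimes n}E_m)$, with the unit vector $c$
chosen so that $g(s) = F$. Lemma~\ref{lem:ends} gives $|g(it)| \leq Z^n$ and
$|g(1+it)| \leq 2^{nr/2}C(t)^n$.
\end{proof}

\section{Strong converse for quantum state exchange}
\label{sec:sc}

\begin{definition}[State exchange \cite{ow}]
Let $\Psi^{ABR}$ purify $\rho^{AB}$. {\bf State exchange} is the conversion in which
$A' \cong B$, $B' \cong A$ and $\Omega = W\Psi$, where $W$ swaps the two systems. A
rate is {\bf achievable} if there are protocols whose rates tend to it and whose
fidelities tend to $1$ as $n \to \infty$. The {\bf uncommon information} $\Upsilon$
is the infimum of the rates achievable by LOCC protocols. The {\bf forward cost}
$C^{\to}$ is the infimum for forward-limited protocols. The backward cost
$C^{\leftarrow}$ is defined with the roles of the parties reversed.
\end{definition}

We use the following form of the merging theorem \cite{how}. At every entanglement
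rate above $S(A|B)$, Alice can transfer $A$ to Bob by LOCC with an error that is
exponentially small in $n$ (see also Ref.~\cite{bcy}). Vanishing error is
attainable while she sends $I(A:R)+o(1)$ bits per copy.

\begin{theorem}[Oppenheim and Winter \cite{ow}]
\label{thm:ow}
For every state,
\beq
\ucut \leq \Upsilon \leq S(AB), \qquad
\ucut \equiv \sup_{\cN : R \to V}\big[S(BV) - S(AV)\big],
\enq
where the supremum is over all channels $\cN$ on the reference.
\end{theorem}

The upper bound is attained by merging at rate $S(A|B)$, after which Bob
compresses $B$ and teleports it at rate $S(B)$. The same protocol shows that
$C^{\to} \leq I(A:R)$. By symmetry, $C^{\leftarrow} \leq I(B:R)$.

Now let $|A| = |B| = d$, and put
\beq
\kappa(X) = d\,\|X^\Gamma\|.
\enq
Partial transposition preserves the Hilbert--Schmidt norm. Hence
$1 \leq \kappa(X) \leq d$ when $\|X\|_2 = 1$. For $\alpha \in [1,2]$, define
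\beq
\label{eq:delta}
\delta_\alpha(\rho) = \int \beta_s(t)\,
\log \kappa\big(\rho_\alpha^{(1-it)/2}\big)^2\,dt,
\qquad \rho_\alpha = \frac{\rho^\alpha}{\tr\rho^\alpha},
\qquad s = \frac{2(\alpha-1)}{\alpha}.
\enq
By dominated convergence, $\delta_\alpha(\rho) \to \delta_1(\rho)$ as
$\alpha \to 1$. The value of $\delta_\alpha$ does not change when $A$ and $B$ are
interchanged.

\begin{theorem}[Strong converse for both costs]
\label{thm:sc}
Let $\rho$ be any state on $\mathbb{C}^d\otimes\mathbb{C}^d$, and let
$\alpha \in (1,2]$. Every LOCC protocol and every forward-limited protocol of rate
$r$ for exchanging $n$ copies satisfies \eqref{eq:form}. In particular, each of
$\Upsilon$, $C^{\to}$ and $C^{\leftarrow}$ is at least $S(AB) - \delta_1(\rho)$, and
the fidelity decays exponentially at every smaller rate.
\end{theorem}

\begin{proof}
Here $u = \rho W$. For any operator $X$ on $AB$,
\beq
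\tr\, XW(a\otimes b) = \sum_{i,j,k,l} X_{ij,kl}\,a_{li}\,b_{kj}
= \sum_{i,j,k,l} a_{li}\,(X^\Gamma)_{il,kj}\,b_{kj}.
\enq
Its modulus is at most $\|X^\Gamma\|\,\|a\|_2\|b\|_2$. Therefore $XW$ satisfies the
hypotheses of both (ii) and (iii) in Lemma~\ref{lem:ends}, with maximally mixed
$\sigma,\sigma',\tau$ and $C = \kappa(X)$.

Take $s$ as in \eqref{eq:delta}, and let
\[
v(z) = \rho^{\alpha(1-z/2)}W, \qquad Z = \tr\rho^\alpha.
\]
Since $\alpha(1-s/2) = 1$, we have $v(s) = u$. Moreover, $\|v(it)\|_1 = Z$, and
$v(1+it)$ equals $Z^{1/2}\rho_\alpha^{(1-it)/2}W$ up to a phase.
Lemma~\ref{lem:interp} gives
\beq
\frac1n\log F \leq \Big(1-\frac s2\Big)\log Z
+ \frac s2\big[r + \delta_\alpha(\rho)\big].
\enq
Finally, $s/2 = (\alpha-1)/\alpha$ and $(1-s/2)\log Z = -(s/2)S_\alpha(AB)$.
\end{proof}

The endpoint $\alpha = 2$ has the simple consequence
\beq
\label{eq:two}
\Upsilon \geq -2\log\big(d\,\|\rho^\Gamma\|\big).
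\enq

\section{Exchange of generic states}
\label{sec:generic}

Let $p$ be a probability vector of length $d^2$, with zero entries allowed. A
\emph{random state with spectrum $p$} is $\rho = U\,\mathrm{diag}(p)\,U^\dagger$,
where $U$ is a Haar-random unitary on $\mathbb{C}^d\otimes\mathbb{C}^d$. Let
$F_n(r)$ be the supremum of the fidelities of LOCC protocols of rate at most $r$
that exchange $n$ copies of $\rho$. Define
\beq
\mathcal{E}_p(r) = \max_{1\leq\alpha\leq2}\frac{\alpha-1}{\alpha}
\big[S_\alpha(p) - r\big].
\enq

\begin{theorem}[Generic states]
\label{thm:main}
There are absolute constants $c>0$ and $d_0$ with the following property. Let
$d \geq d_0$, let $p$ be any spectrum, and let $r$ be any real number. With
probability at least $1 - 2^{-c\sqrt d}$, a random state with spectrum $p$ satisfies
all of the following.
\begin{enumerate}
\item[(a)] $S(AB) - 7 \leq \Upsilon \leq S(AB)$.
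\item[(b)] Both $C^{\to}$ and $C^{\leftarrow}$ lie between $S(AB) - 7$ and
$S(AB) + 7$.
\item[(c)] For each of these three costs, the fidelity decays exponentially in $n$
at every rate below $S(AB) - 7$.
\item[(d)] Every limit point of $-\frac1n\log F_n(r)$ lies between
$\mathcal{E}_p(r+7)$ and $\mathcal{E}_p(r-7)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m = \lfloor\sqrt d\rfloor$. Lemma~\ref{lem:random} in the appendix shows that,
for $d \geq d_0$ and every diagonal $D$ with $\|D\|_2 = 1$,
\beq
\label{eq:moment}
\bbE\,\kappa(UDU^\dagger)^{2m} \leq 125^m.
\enq
Each operator $\rho_\alpha^{(1-it)/2}$ has the form $UDU^\dagger$ with such a $D$.
By Jensen's inequality, $2^{m\delta_\alpha}$ is at most the $\beta_s$-average of
$\kappa(\rho_\alpha^{(1-it)/2})^{2m}$. Markov's inequality then gives, for each
fixed $\alpha \in [1,2]$,
\beq
\label{eq:prob}
\Pr[\delta_\alpha(\rho) > 7] \leq (125/128)^m.
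\enq

Suppose that $\delta_1(\rho) \leq 7$. Theorems~\ref{thm:ow} and \ref{thm:sc} give
(a), (c) and the lower bounds in (b). Since $I(A:R) + I(B:R) = 2S(AB)$,
\[
C^{\to} \leq I(A:R) \leq 2S(AB) - C^{\leftarrow} \leq S(AB) + 7.
\]
The same argument applies to $C^{\leftarrow}$.

For the lower bound in (d), apply \eqref{eq:prob} and Theorem~\ref{thm:sc} at a value
of $\alpha$ that attains $\mathcal{E}_p(r+7)$. If that value is $1$, there is
nothing to prove.

It remains to prove the upper bound in (d). For $\lambda \in [0,1/2]$, the function
$q \mapsto S(q\|p) + \lambda S(q)$ is convex. Its minimum is $\lambda S_\alpha(p)$
with $\alpha = 1/(1-\lambda)$. The minimax theorem gives
\beq
\label{eq:var}
\mathcal{E}_p(r-7) = \min_q
\Big\{ S(q\|p) + \tfrac12\max\{0,\ S(q) + 7 - r\} \Big\}.
\enq
Fix a minimizer $q$, and put $\theta = U\,\mathrm{diag}(q)\,U^\dagger$. By
\eqref{eq:moment}, $\kappa(\theta^{1/2})^2 \leq 2^7$ except with probability
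$(125/128)^m$. For $X = \theta^{1/2}$, comparing entries shows that
\[
(\theta^B)^T = \tr_A\big[(X^\Gamma)^\dagger X^\Gamma\big]
\leq \frac{\kappa(X)^2}{d}\,\eye.
\]
Hence $S(B)_\theta \geq \log d - 7$.

Let $\eta>0$. Choose types $q_n \to q$ within the support of $q$, and let $P$
project onto the products of eigenvectors of type $q_n$. Then
\beq
\label{eq:type}
\tr P\theta^{\otimes n} = 2^{-o(n)}, \qquad
\rho^{\otimes n}P = 2^{-nS(q\|p)+o(n)}\,\theta^{\otimes n}P.
\enq
Consider the following protocol. The parties run a merging protocol designed for
$\theta^{\otimes n}$ at rate $S(A|B)_\theta + \eta$. Bob measures
$\{P, \eye-P\}$ and teleports $B^n$ to Alice without compression. The total rate
is at most $S(q) + 7 + \eta$.

Let $E_j$ be the contracted Kraus operators of the merging step, and let
$c_j = \tr(\theta^{\otimes n}E_j)$. For some $\gamma>0$ and all large $n$, we have
$\sum_j|c_j|^2 \geq 1 - 2^{-\gamma n}$. Consequently,
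\[
\sum_j \big\|(E_j - c_j)(\theta^{\otimes n})^{1/2}\big\|_2^2 \leq 2^{-\gamma n}.
\]
The triangle inequality now gives
\[
\Big(\sum_j|\tr(\theta^{\otimes n}PE_j)|^2\Big)^{1/2}
\geq (1-o(1))\,\tr P\theta^{\otimes n} - 2^{-\gamma n/2} = 2^{-o(n)}.
\]
By \eqref{eq:type}, the outcome $P$ alone shows that the fidelity on
$\rho^{\otimes n}$ is at least $2^{-nS(q\|p)+o(n)}$.

The rate can be lowered by $(\log J)/n$ at the price of a factor $J^{-1/2}$ in the
fidelity. To do so, the parties append to their output the separable isotropic
state
\[
\frac{1}{J}\,\Phi_J + \frac{1}{J(J+1)}(\eye - \Phi_J),
\]
and replace $L$ by $LJ$. Choose $J$ just large enough to make the rate at most $r$,
and let $\eta \to 0$. By \eqref{eq:var}, this gives the upper bound in (d). We have
excluded three events, each of probability at most $(125/128)^m$.
\end{proof}

Parts (a)--(c) apply in particular to a uniformly random pure state on
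$\mathbb{C}^d\otimes\mathbb{C}^d\otimes\mathbb{C}^k$, for every dimension $k$ of the
reference. Indeed, conditioned on its spectrum, the marginal $\rho^{AB}$ has the
distribution above.

The constant improves in some regimes. Let $k = \lfloor\lambda d^2\rfloor$ with
$\lambda>0$ fixed. Aubrun \cite{aubrun} proved that
$d^2\|\rho^\Gamma\| \to 1 + 2/\sqrt\lambda$ in probability. With \eqref{eq:two} this
gives
\beq
\Upsilon \geq \log k - 2\log(2+\sqrt\lambda) - o(1).
\enq
For small $\lambda$, this is about two ebits below the upper bound $\log k$.

\section{The cut bound for generic states}
\label{sec:cut}

For a pure state, the \renyi relative entropy of entanglement tends to the entropy
of entanglement as $\alpha \to 1$ \cite{sharma}. Applied to state exchange with any
division of the reference, the argument of Ref.~\cite{sharma} therefore gives a
threshold of at most $\ucut$.

Dividing many copies of $R$ jointly does not help. The difference
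$S(B^nV) - S(A^nV)$ telescopes into the terms $S(B_jV_j) - S(A_jV_j)$, where
$V_j = VB_{<j}A_{>j}$ is obtained from $R_j$ by a channel. Each term is at most
$\ucut$.

\begin{theorem}[The cut bound vanishes]
\label{thm:cut}
Fix a probability vector $p$ with $k$ positive entries, and pad it with zeros. For
a random state with spectrum $p$, we have $\ucut \to 0$ in probability as
$d \to \infty$.
\end{theorem}

Take $p$ uniform and combine this with Theorem~\ref{thm:main}. For every $k$ and
every $\varepsilon>0$, we obtain states with
\beq
\ucut \leq \varepsilon \qquad\text{and}\qquad \Upsilon \geq \log k - 7.
\enq
The difficulty in the proof is that the dimension of $V$ is unbounded, so a union
bound over channels is not available.

\begin{proof}
Let $\psi_1,\ldots,\psi_k$ be the $d\times d$ coefficient matrices of the
eigenvectors. Put
\[
a_{ij} = d\,\psi_i\psi_j^\dagger - \delta_{ij}\eye, \qquad
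b_{ij} = d\,\psi_i^T\overline{\psi_j} - \delta_{ij}\eye.
\]
These matrices are traceless, and
\beq
\rho^{AR} = \frac1d\sum_{i,j}\sqrt{p_ip_j}\,(\delta_{ij}\eye + a_{ij})
\otimes\ket{i}\bra{j}.
\enq
The same formula with $b_{ij}$ gives $\rho^{BR}$. We write $\ntr = \tr/d$.

The $\psi_i$ can be obtained by orthonormalizing $k$ independent Gaussian vectors.
Thus the $\sqrt d\,\psi_i$ differ by $o(1)$ in operator norm from independent
complex Gaussian matrices with entries of variance $1/d$. The norms of these
Gaussian matrices tend to $2$. The normalized trace of any fixed word in them and
their adjoints converges in probability to a constant
\cite{voiculescu,agz}. Also, the families $(a_{ij})$ and $(b_{ij})$ have the same
distribution. Two facts follow.
\begin{enumerate}
\item[(1)] With probability tending to $1$, both $\sum_{i,j}\|a_{ij}\|$ and
$\sum_{i,j}\|b_{ij}\|$ are at most $C = 6k^2$.
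\item[(2)] For each word $w$ in the index pairs, $\ntr\,a_w - \ntr\,b_w \to 0$ in
probability. Here $a_w$ and $b_w$ denote the corresponding products.
\end{enumerate}
We assume the bounds in (1) from now on.

Let $\cN : R \to V$ be any channel, let $\sigma = \cN(\rho^R)$, and restrict $V$ to
the support of $\sigma$. Put
\[
Y_{ij} = \sigma^{-1/2}\cN\big(\sqrt{p_ip_j}\ket{i}\bra{j}\big)\sigma^{-1/2},
\qquad x = \sum_{i,j}a_{ij}\otimes Y_{ij}.
\]
Each $Y_{ij}$ is the image of a matrix unit under a unital completely positive map,
so $\|Y_{ij}\| \leq 1$. Positivity of $\rho^{AV}$ then gives $-1 \leq x \leq C$.
For $z \in [0,1]$, let
\[
\omega_z = \frac1d\,\sigma^{1/2}(\eye + zx)\sigma^{1/2}, \qquad
\varphi(z) = S(\omega_z).
\]
We have $\varphi(1) = S(AV)$ and $\varphi(0) = \log d + S(\sigma)$. Also,
$\varphi'(0) = 0$ because $\tr_A x = 0$.

For $t>0$, put $T_t = [\sigma/(t+\sigma)]^{1/2}$ and $x_t = T_txT_t$. The integral
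representation of the logarithm gives, for $z<1$,
\beq
\label{eq:hess}
\varphi''(z) = -(\log e)\int_0^\infty \ntr\big[x_t^2(\eye + zx_t)^{-2}\big]\,dt.
\enq
Define a positive measure $\nu_A$ on $[-1,C]$ by
$\int g\,d\nu_A = \int_0^\infty \ntr[x_t^2g(x_t)]\,dt$. For $\ell \geq 2$, its
moments are
\beq
\int y^{\ell-2}\,d\nu_A(y) = \sum_{|w|=\ell}c_w\,\ntr\,a_w, \qquad
c_w = \int_0^\infty\tr\prod_{j=1}^{\ell}(T_tY_{w_j}T_t)\,dt.
\enq
By H\"{o}lder's inequality,
\beq
\label{eq:cw}
|c_w| \leq \int_0^\infty\tr\,T_t^{2\ell}\,dt
\leq \int_0^\infty\tr\,\frac{\sigma^2}{(t+\sigma)^2}\,dt = 1.
\enq
This bound is independent of the channel and of the dimension of $V$.

Define $\nu_B$ in the same way from the $b_{ij}$. Its moments involve the same
coefficients $c_w$. By \eqref{eq:cw}, both measures have mass at most $C^2$. By (2),
each moment of $\nu_A - \nu_B$ tends to zero uniformly in $\cN$. The Weierstrass
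theorem now shows that, for every continuous $g$ on $[-1,C]$,
\beq
\label{eq:weak}
\sup_{\cN}\Big|\int g\,d\nu_A - \int g\,d\nu_B\Big| \to 0
\quad\text{in probability}.
\enq

Fix $\eta \in (0,1)$. By \eqref{eq:hess},
$\varphi(1-\eta) = \varphi(0) - \int g_\eta\,d\nu_A$, where
\[
g_\eta(y) = (\log e)\int_0^{1-\eta}\frac{1-\eta-z}{(1+zy)^2}\,dz
\]
is continuous on $[-1,C]$. Furthermore,
\[
0 \leq \varphi(0) - \varphi(1) = S(\omega_1\|\omega_0) \leq \log(1+C).
\]
The entropy of a mixture with weights $\eta$ and $1-\eta$ exceeds the average
entropy by an amount between $0$ and the binary entropy $h(\eta)$. Hence
\[
|\varphi(1) - \varphi(1-\eta)| \leq h(\eta) + \eta\log(1+C).
\]
The same statements hold for $B$, with the same $\varphi(0)$. Therefore
\[
|S(BV) - S(AV)| \leq \Big|\int g_\eta\,d\nu_A - \int g_\eta\,d\nu_B\Big|
+ 2h(\eta) + 2\eta\log(1+C).
\]
Apply \eqref{eq:weak}, and then let $\eta \to 0$.
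\end{proof}

\section{States that can be exchanged at zero rate}
\label{sec:zero}

A different choice of $v(z)$ gives a bound that is positive whenever $\Upsilon$ is.
In this section the dimensions of $A$ and $B$ are arbitrary. Define
\beq
f_{\to} = \max_{\Lambda : A\to B}F\big(\Lambda(\rho^{AR}),\rho^{BR}\big), \qquad
f_{\leftarrow} = \max_{\Lambda : B\to A}F\big(\Lambda(\rho^{BR}),\rho^{AR}\big),
\enq
where the maxima are over channels. Both are semidefinite programs.

\begin{theorem}[Zero uncommon information]
\label{thm:zero}
For every state, the fidelity of LOCC state exchange decays exponentially at every
rate below
\beq
\max\big\{ S(A)-S(B)-2\log f_{\to},\ \ S(B)-S(A)-2\log f_{\leftarrow} \big\}.
\enq
In particular, $\Upsilon \geq -\log(f_{\to}f_{\leftarrow})$. Moreover,
$\Upsilon = 0$ if and only if $f_{\to} = f_{\leftarrow} = 1$.
\end{theorem}

\begin{proof}
Let $f > f_{\to}$. By Lemma~\ref{lem:minimax} in the appendix, there are states
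$\sigma$ on $A$ and $\tau'$ on $B'$ such that
\beq
\label{eq:haag}
|\tr\,u(a\otimes b)| \leq f\,\|a\sigma^{1/2}\|_2\|\tau'^{1/2}b\|_2.
\enq
Since $f > f_{\to}$, we may mix $\tau'$ slightly with the maximally mixed state and
assume that it is invertible. Let $\tau$ be any invertible state on $B$. For
$s \in (0,1)$, set
\[
v(z) = \tau^{(z-s)/2}\,u\,\tau'^{(s-z)/2}.
\]
Then $v(s) = u$, and
\[
\|v(it)\|_1 \leq \|\tau^{-s/2}\Psi\|\,\|\tau'^{s/2}\Omega\|
= (\tr\rho^B\tau^{-s})^{1/2}(\tr\rho^A\tau'^s)^{1/2}.
\]
Here we used that Bob's final marginal is $\rho^A$. By \eqref{eq:haag},
\begin{align*}
|\tr\,v(1+it)(a\otimes b)|
&\leq f\,\|a\sigma^{1/2}\|_2\,\|\tau'^{s/2}b\,\tau^{(1-s)/2}\|_2\\
&\leq f\,\|\tau^{-1}\|^{s/2}\,\|a\sigma^{1/2}\|_2\|b\tau^{1/2}\|_2.
\end{align*}
Lemma~\ref{lem:interp} gives
\[
\frac1n\log F \leq \frac s2\Big[ r + 2\log f - \tr\rho^B\log\tau
+ \tr\rho^A\log\tau' + O(s)\Big],
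\]
where the last term does not depend on $n$ or on the protocol. We have
$\tr\rho^A\log\tau' \leq -S(A)$, and we can choose $\tau$ so that
$-\tr\rho^B\log\tau$ is arbitrarily close to $S(B)$. If
$r < S(A) - S(B) - 2\log f_{\to}$, the bracket is therefore negative for suitable
$f$, $\tau$ and $s$. The other threshold follows by symmetry. Averaging the two
gives $\Upsilon \geq -\log(f_{\to}f_{\leftarrow}) \geq 0$.

It remains to show that $f_{\to} = f_{\leftarrow} = 1$ implies $\Upsilon \leq 0$.
Suppose that $\Lambda(\rho^{AR}) = \rho^{BR}$. Alice applies a Stinespring isometry
$A \to A'E$ of $\Lambda$ and merges $E$ to Bob at rate
\[
S(E|B) = S(A'R) - S(B) = S(A) - S(B).
\]
Bob now holds a purification of the correct state on $A'R$. By Uhlmann's theorem,
he can complete the exchange locally. Thus $\Upsilon \leq S(A) - S(B)$. In the same
way, $f_{\leftarrow} = 1$ gives $\Upsilon \leq S(B) - S(A)$.
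\end{proof}

\section{Conclusions}

For two systems of equal, large dimension and almost every choice of eigenvectors,
exchanging a state costs its full entropy $S(AB)$, up to a constant. This is true
of the entanglement and of the classical communication in each direction, and an
exponential strong converse holds for all three. The cut bound can miss almost the
whole cost. The argument that is tight for merging therefore does not extend to
two-way tasks, while interpolation applied directly to the fidelity gives a nearly
tight result.

We have not found a formula for $\Upsilon$ that holds for all states. We have not
closed the constant gap for generic states either, and the number $7$ is not
optimized. The proof of Lemma~\ref{lem:ends}(ii) uses only product Kraus operators,
so all our entanglement converses also hold for separable operations. We do not
know whether the remaining gap can be closed by an argument of that generality.

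\appendix

\section{Some more inequalities}

The first lemma combines three standard devices: the comparison of Haar and
Gaussian matrices through the polar decomposition \cite{mp}, Gaussian decoupling,
and a comparison of Wick expansions in the spirit of Ref.~\cite{ht}.

\begin{lemma}
\label{lem:random}
Let $U$ be a Haar-random unitary on $\mathbb{C}^d\otimes\mathbb{C}^d$, and let
$m = \lfloor\sqrt d\rfloor$. There is an absolute constant $d_0$ such that, for
$d \geq d_0$ and every complex diagonal $D$ with $\|D\|_2 = 1$,
\beq
\bbE\,\kappa(UDU^\dagger)^{2m} \leq 125^m.
\enq
\end{lemma}

\begin{proof}
For a random matrix $Y$, write $[Y] = (\bbE\|Y\|^{2m})^{1/2m}$. This is a norm, and
conditional expectation does not increase it. A Gaussian matrix will mean one with
independent standard complex Gaussian entries. All $o(1)$ terms below are
independent of $D$. Put $M = d^2$ and $D_0 = D - (\tr D)\eye/M$, and let $\mu_i$ be
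the diagonal entries of $D_0$.

\emph{Step 1: passing to a Gaussian matrix.} Let $G$ be an $M\times M$ Gaussian
matrix. In the polar decomposition $G = U|G|$, the factor $U$ is Haar-random and
independent of $|G|$. The map $Y \mapsto \bbE(|G|Y|G|)$ commutes with unitary
conjugations. It therefore acts on traceless matrices as a scalar $\zeta$, and it
sends $\eye$ to $M\eye$. Taking the trace of this map gives
\[
\zeta(M^2-1) + M = \bbE(\tr|G|)^2.
\]
By the quarter-circle law and Fatou's lemma,
$\bbE\,\tr|G| \geq (8/(3\pi) - o(1))M^{3/2}$. Hence
\beq
\label{eq:step1}
\zeta \geq \Big(\frac{64}{9\pi^2} - o(1)\Big)d^2, \qquad
\zeta\,[(UD_0U^\dagger)^\Gamma] \leq [(GD_0G^\dagger)^\Gamma].
\enq
The second inequality holds because
$\zeta UD_0U^\dagger = \bbE(GD_0G^\dagger\,|\,U)$.

\emph{Step 2: decoupling.} Let $G'$ be an independent copy of $G$. The matrices
$G_\pm = (G\pm G')/\sqrt2$ are independent and Gaussian, and
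\[
G_+D_0G_+^\dagger - G_-D_0G_-^\dagger = GD_0G'^\dagger + G'D_0G^\dagger.
\]
Since $\tr D_0 = 0$, the second term on the left has mean zero. Conditioning on
$G_+$ gives
\beq
\label{eq:step2}
[(GD_0G^\dagger)^\Gamma] \leq 2\,[(GD_0G'^\dagger)^\Gamma].
\enq
For vectors $g,h \in \mathbb{C}^d\otimes\mathbb{C}^d$, the $(il,kj)$ entry of
$(gh^\dagger)^\Gamma$ is $g_{ij}\overline{h_{kl}}$. Up to a permutation of its
columns, $(GD_0G'^\dagger)^\Gamma$ is therefore
\[
Y = \sum_i\mu_i\,G_i\otimes H_i,
\]
where the $G_i$ and $H_i$ are independent $d\times d$ Gaussian matrices.

\emph{Step 3: moments.} By Wick's formula,
\[
\bbE\,\tr\big(G_{i_1}^\dagger G_{i_2}\cdots G_{i_{2m-1}}^\dagger G_{i_{2m}}\big)
\]
is a sum of positive weights $w(\pi)$. The sum runs over the matchings $\pi$ of odd
with even positions that join only equal indices. The sum of $w(\pi)$ over all
matchings of odd with even positions is $\bbE\,\tr(G_1^\dagger G_1)^m$.

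Expand $\bbE\,\tr(Y^\dagger Y)^m$, and fix one matching for the $G_i$ and one for
the $H_i$. The sum over the indices factors over the connected components of the
union of the two matchings. A component with $2\ell$ positions has $\ell$ odd and
$\ell$ even ones. It contributes $\sum_i|\mu_i|^{2\ell} \leq \|D_0\|_2^{2\ell}$.
Thus
\[
\bbE\|Y\|^{2m} \leq \bbE\,\tr(Y^\dagger Y)^m
\leq \|D_0\|_2^{2m}\big(d\,\bbE\|G_1\|^{2m}\big)^2.
\]
We have $\bbE\|G_1\| = (2+o(1))\sqrt d$, and Gaussian concentration gives
$[G_1] \leq \bbE\|G_1\| + O(\sqrt m)$ \cite{agz}. Since $d^{1/m} \to 1$,
\beq
\label{eq:step3}
[Y] \leq (4+o(1))\,d\,\|D_0\|_2.
\enq

Equations \eqref{eq:step1}--\eqref{eq:step3} give
$d\,[(UD_0U^\dagger)^\Gamma] \leq (9\pi^2/8+o(1))\|D_0\|_2$. The scalar part of $D$
contributes $|\tr D|/d = \|D - D_0\|_2$. Since
$\|D_0\|_2^2 + \|D-D_0\|_2^2 = 1$, the Cauchy--Schwarz inequality yields
\[
\big(\bbE\,\kappa(UDU^\dagger)^{2m}\big)^{1/m}
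\leq 1 + \frac{81\pi^4}{64} + o(1).
\]
The constant on the right is less than $124.3$.
\end{proof}

The second lemma is a standard duality for the Haagerup norm (see
Ref.~\cite{cjpp}). We include the short proof.

\begin{lemma}
\label{lem:minimax}
Let $u = \tr_R\ket{\Psi}\bra{\Omega}$, and let
$f = \max_\Lambda F(\Lambda(\Psi^{AR}),\Omega^{A'R})$, where $\Lambda$ ranges over
channels from $A$ to $A'$. There are states $\sigma$ on $A$ and $\tau'$ on $B'$ such
that, for all $a$ and $b$,
\beq
|\tr\,u(a\otimes b)| \leq f\,\|a\sigma^{1/2}\|_2\|\tau'^{1/2}b\|_2.
\enq
\end{lemma}

\begin{proof}
Suppose first that $\sum_ia_i^\dagger a_i \leq \eye$ and
$\sum_ib_ib_i^\dagger \leq \eye$. Then $\sum_i\tr\,u(a_i\otimes b_i)$ is the inner
product of $\sum_ib_i^\dagger\ket{\Omega}\ket{i}$ with
$\sum_ia_i\ket{\Psi}\ket{i}$. The marginal of the first vector on $A'R$ is at most
$\Omega^{A'R}$. The marginal of the second is at most $\Lambda(\Psi^{AR})$ for some
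channel $\Lambda$. By Uhlmann's theorem, the inner product has modulus at most $f$.

By homogeneity, every finite family therefore satisfies
\[
\mathrm{Re}\sum_i\tr\,u(a_i\otimes b_i) \leq \frac f2\,
\max_{\sigma,\tau'}\sum_i\big(\tr\,\sigma a_i^\dagger a_i
+ \tr\,\tau'b_ib_i^\dagger\big).
\]
For each family, the right side without the maximum, minus the left side, is an
affine function of $(\sigma,\tau')$. These functions form a convex cone, and each
has a nonnegative maximum. By the minimax theorem, a single pair $(\sigma,\tau')$
makes all of them nonnegative. Apply this to the one-element family
$(\lambda e^{i\phi}a,\lambda^{-1}b)$, and optimize over $\lambda>0$ and $\phi$.
\end{proof}

\end{document}
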